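# Eliminating Expected Manipulation by Uncertainty About the Voting Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter who is uncertain about the voting method has an incentive for *expected manipulation*, in the sense of Holliday and Pacuit, if some insincere ranking is more likely to improve the outcome than to worsen it. We determine what an election designer can achieve while removing every such incentive. Fix $n\ge3$ candidates and an almost everywhere continuous rule defined on ballot shares. In large electorates, the rule can be approximated by lotteries over resolute methods that are immune to expected manipulation if and only if it is *cut monotonic*: moving a top segment of a ranking to the bottom never helps that segment. Thus Borda, Plurality, Copeland and MaxMin can be protected, while Hare and Coombs cannot. Maximal lotteries, wherever unique, can be approximated using only Paretian methods. Immune lotteries over resolute Condorcet consistent methods exist for all electorate sizes exactly when $n\le4$. For every $n$, however, there is an immune lottery all of whose methods elect any Condorcet winner whose margins exceed a constant depending only on $n$.

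## 1 Introduction

By the Gibbard–Satterthwaite theorem [9, 15], a resolute voting method with at least three possible winners either is dictatorial or sometimes rewards a lie. Randomization offers little relief. Gibbard [10] showed that a Paretian probabilistic method that no expected utility maximizer can manipulate is a random dictatorship.

Holliday and Pacuit [11] proposed another barrier. The designer commits to a deterministic method but keeps it secret. A voter, who may know all the other ballots, compares lying with honesty under each method she considers possible. Her lie is a *sure* manipulation if it helps under every method, and a *safe* manipulation if it helps under some and hurts under none. It is an *expected* manipulation if it is more likely to help than to hurt. The last kind is the hardest to prevent. Holliday and Pacuit found pairs of standard methods that eliminate sure manipulation with three candidates, and they showed how to reduce expected manipulation.

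This leaves open how much the proposal can accomplish. Call a lottery over resolute methods *immune* if it permits no expected manipulation at any profile. Which voting rules can a designer follow, at least approximately, using an immune lottery? For any fixed number $n\ge3$ of candidates, we prove the following.

1. An almost everywhere continuous rule on ballot shares is a large-electorate limit of immune lotteries if and only if it is cut monotonic (Theorem 4.2). This settles the question for all eleven methods studied in [11] (Corollary 4.4).
2. There are immune lotteries over Paretian methods whose outcomes converge to the maximal lottery wherever that lottery is unique (Theorem 5.1). So the random dictatorship theorem fails for expected manipulation.
3. Every method in the lottery can be required to elect Condorcet winners whose margins exceed a constant $K(n)$ (Theorem 5.2). Full Condorcet consistency is possible for all electorate sizes if and only if $n\le4$ (Theorem 5.3).

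The constructions use the familiar intransitivity of "more likely to be better" [2]. Suppose a voter ranks $x\,y\,z$, these outcomes are equally likely, and her lie replaces $x$ by $y$, $y$ by $z$, and $z$ by $x$. No candidate's chance of winning changes, yet the lie hurts her twice as often as it helps. Such rotations act like fines. Their limitation is that they cannot distinguish two rankings with the same cyclic order, and this is where cut monotonicity comes from.

Several earlier ideas are closely related. Birrell and Pass [1] add noise to obtain approximate strategyproofness. Nissim, Smorodinsky and Tennenholtz [12] and Núñez and Pivato [13] combine a rule with a rarely used truth-inducing component. The voting result of [13] concerns voters who are uncertain about the other ballots, whereas our immunity is exact and holds at every profile. Brandt, Lederer and Suksompong [7] study the present criterion when the sincere and insincere outcomes are drawn independently. They rule out Condorcet consistency for $n\ge4$. We return to this comparison in Section 6.

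Our positive results are existence theorems with large constants, and they include artificial methods in the lottery. They do not give exact truthfulness for expected utility maximizers.

Section 2 fixes notation and Section 3 develops the construction. Section 4 proves the characterization, and Section 5 imposes requirements on every method in the lottery. The longer proofs are in the appendices.

## 2 Preliminaries

Let $C$ be a set of $n\ge3$ candidates and $\mathcal L$ the set of *rankings*, or strict linear orders, of $C$. An *$(n,m)$-profile* $\mathbf P$ assigns a ranking to each of $m$ voters. Its *count vector* $N\in\mathbb N^{\mathcal L}$ records how often each ranking occurs. Its *share vector* is $\sigma(\mathbf P)=\sigma(N)=N/\sum_uN_u$. We write $e_u$ for the unit vector of the ranking $u$.

The *margin* $M(x,y)$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. A *Condorcet winner* has a positive margin over every rival. A candidate is *Pareto optimal* for a set of voters if no rival is ranked above her by all of them.

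A *resolute method* assigns one candidate to each profile. It is:

- *anonymous* if it depends only on the count vector;
- *Paretian* if its winner is always Pareto optimal for the electorate;
- *Condorcet consistent* if it elects the Condorcet winner whenever there is one;
- *monotonic* if raising the winner on a ballot never changes the winner.

Five of the methods in [11] maximize a score. These are `Borda` (the sum of a candidate's margins), `Plurality` (first places), `Copeland` (majority wins minus losses), `MaxMin` (the least margin), and `Condorcet` (1 for a Condorcet winner, 0 otherwise). `PluralityWRunoff` holds a majority vote between the two plurality leaders. `Hare` and `Coombs` repeatedly delete the candidates with the fewest first places and the most last places, respectively, until someone has a majority of first places. `Baldwin`, `StrictNanson` and `WeakNanson` repeatedly delete the candidates whose Borda score is lowest, below average, and at most average, respectively.

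A *probabilistic social choice function* (PSCF) assigns a lottery on $C$ to each profile. We write $\delta_x$ for the lottery concentrated on $x$, $\omega$ for the uniform lottery, and $\|\cdot\|$ for the $\ell^1$ norm. A lottery $\nu$ over resolute methods always has finite support. It induces the PSCF $F_\nu$, where $F_\nu(\mathbf P)$ is the distribution of $f(\mathbf P)$ for $f\sim\nu$.

Let $s_u(y,x)$ be $1$, $0$ or $-1$ according as $y$ is above, equal to, or below $x$ in $u$.

**Definition 2.1.** Suppose a voter turns $\mathbf P$ into $\mathbf P'$ by changing her ballot from $u$ to $v$. Her *gain* is $\mathbb E_{f\sim\nu}\,s_u(f(\mathbf P'),f(\mathbf P))$. The lottery $\nu$ is *immune for $(n,m)$* if no such change in an $(n,m)$-profile has positive gain.

This is the absence of $\nu$-expected manipulability in [11], whose three dominance notions agree for resolute methods. A safe or sure manipulation of the support of $\nu$ has positive gain, so immunity excludes these too.

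Given a ballot change from $u$ to $v$, we write $X=f(\mathbf P)$ and $Y=f(\mathbf P')$, and we write $p$ and $q$ for their distributions. The gains in the two directions are
$$g=\mathbb E\,s_u(Y,X),\qquad g'=\mathbb E\,s_v(X,Y).$$
They depend on the joint distribution, or *coupling*, of $X$ and $Y$. Under the independent coupling $p\otimes q$, the gain $g$ is
$$\langle q,p\rangle_u:=\sum_{x,y}q(y)p(x)s_u(y,x)=\langle q-p,p\rangle_u ,$$
which has absolute value at most $\|p-q\|$.

## 3 Cuts and rotations

### 3.1 A necessary condition

**Definition 3.1.** A ranking $v$ is a *cut* of $u$ if $u=AB$ and $v=BA$ for nonempty lists $A,B$. We also use $A,B$ for the underlying sets. The *orientation* of distinct $x,y,z$ in $u$ is
$$o_u(x,y,z)=s_u(x,y)+s_u(y,z)+s_u(z,x)\in\{1,-1\}.$$

If $u=AB$ and $v=BA$, then
$$s_u(y,x)-s_v(y,x)=2\big(\mathbf 1_A(y)-\mathbf 1_A(x)\big).\tag{1}$$

**Fact 3.2.** Distinct rankings orient all triples alike if and only if they are cuts of each other.

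*Proof.* The right side of (1) sums to zero around a triple, so cuts preserve orientations. Conversely, suppose $o_u=o_v$. After cutting $v$ if necessary, both rankings begin with the same $x$. Then $s_u(y,z)=o_u(x,y,z)=o_v(x,y,z)=s_v(y,z)$ for all other $y,z$, so the rankings coincide. ∎

Taking expectations in (1) shows that, for a cut and any coupling,
$$g+g'=2\big(q(A)-p(A)\big).\tag{2}$$
This gives the following.

**Lemma 3.3.** Under an immune lottery, changing a ballot from $AB$ to $BA$ cannot increase the probability that the winner is in $A$.

Adding two opposite incentive constraints is standard in mechanism design. The resulting condition here is a relative of one-way monotonicity [14], restricted to cuts. The next example shows how all other lies can be deterred.

**Example 3.4.** Give each candidate a secret head start, independent and uniform in $\{1,\dots,\ell\}$. Add the usual Borda points $n-1,\dots,0$ and break ties in a fixed order.

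A cut lowers all scores in $A$ equally and raises all scores in $B$ equally. It can therefore move the winner only from $A$ to $B$, which hurts the voter. Any other lie matters only if the winner leads by at most $2n-2$ points. This has probability at most $2n^2/\ell$.

With probability $\varepsilon$, use instead the following method. Choose a triple $x_0,x_1,x_2$ and $r\in\mathbb Z_3$ uniformly. Elect $x_{r-j}$, with the index taken mod 3, where $j$ is the number of ballots that orient the triple positively.

A voter who reverses her orientation of this triple has gain $-1/3$, and otherwise her gain is $0$. By Fact 3.2, every lie other than a cut has gain at most $-1/(3\binom n3)\le-2/n^3$ in this component. So for $\ell\ge n^5/\varepsilon$ the combined lottery is immune, whatever the number of voters.

### 3.2 Constructing immune lotteries

For general rules we must adjust the coupling separately for each ballot change. The next lemma makes these adjustments compatible.

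**Lemma 3.5.** Suppose the edges of a countable simple graph are partitioned into $\chi$ matchings. Assign a lottery on $C$ to each vertex. Assign to each edge $e$ a coupling $\pi_e$ of the lotteries $p,q$ at its ends. Then there is a random map from vertices to $C$ that has the assigned marginals and whose joint distribution on each edge $e$ is
$$(1-1/\chi)\,p\otimes q+\pi_e/\chi .$$

*Proof.* Choose one matching uniformly. Call its edges and its unmatched vertices *blocks*. Sample the blocks independently from their assigned distributions. An edge outside the chosen matching joins different blocks. ∎

The *count graph* joins the count vectors $N$ and $N-e_u+e_v$. For a fixed pair $\{u,v\}$, these edges form disjoint paths, hence two matchings. From now on we put
$$\chi=n!\,(n!-1).$$
A map on the vertices of the count graph is an anonymous resolute method.

**Lemma 3.6.** Let $F$ be an anonymous PSCF with finite range, defined for one electorate size or for all. Suppose that every edge of the count graph satisfies one of the following.

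(i) $\langle q,p\rangle_u\le0$ and $\langle p,q\rangle_v\le0$.

(ii) $\min(p(x),q(x))\ge\chi\|p-q\|$ for all $x$; and if $u=AB$ and $v=BA$, then $q(A)\le p(A)$.

Then $F=F_\nu$ for a lottery $\nu$ over anonymous resolute methods that is immune for all these electorate sizes.

*Proof.* We apply Lemma 3.5. In case (i), take $\pi_e=p\otimes q$.

In case (ii), let $d=\|p-q\|$. Start with a coupling satisfying $\pi_e(x,x)=\min(p(x),q(x))$ for all $x$. Its off-diagonal mass is $d/2$, so the gains produced by Lemma 3.5 satisfy $|g|,|g'|\le d$.

To *rotate* an amount $t$ along $(x,y,z)$, subtract $t$ from $\pi_e$ at $(x,x),(y,y),(z,z)$ and add $t$ at $(x,y),(y,z),(z,x)$. This is feasible for $t\le\chi d$ and preserves the marginals. The gains become
$$g-\frac t\chi\,o_u(x,y,z),\qquad g'+\frac t\chi\,o_v(x,y,z).\tag{3}$$

If $v$ is not a cut of $u$, Fact 3.2 gives a triple with $o_u=1$ and $o_v=-1$. Taking $t=\chi d$ makes both gains nonpositive.

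If $v$ is a cut of $u$, take $t=\chi|g|$ and orient a triple so that the first gain in (3) vanishes. Since $o_u=o_v$, the second becomes $g+g'$. This is nonpositive by (2).

It remains to obtain finite support when there are infinitely many electorate sizes. Pick a base vertex in each block. The base vertices of distinct adjacent blocks differ by at most 3 in each coordinate, so they are not congruent mod 4. We may therefore sample all blocks with congruent base vertices from one shared uniform random number. Adjacent blocks remain independent.

Choose each $\pi_e$ as a function of $(u,v,p,q)$. Then only finitely many distributions occur. So each of the finitely many random numbers matters only through a finite partition of $[0,1]$, and only finitely many methods arise. ∎

## 4 Which rules can be protected?

### 4.1 The characterization

A *target* is a map $G$ from the simplex of share vectors to lotteries on $C$ that is continuous almost everywhere. Each of the eleven methods, applied to shares with final ties broken uniformly, is a target, because it is locally constant outside finitely many hyperplanes.

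**Definition 4.1.** A target $G$ is *attainable* if there are lotteries $\nu_m$, immune for $(n,m)$, such that
$$F_{\nu_m}(\mathbf P_m)\to G(\sigma)$$
whenever the $\mathbf P_m$ are $(n,m)$-profiles whose share vectors converge to a continuity point $\sigma$ of $G$.

It is *cut monotonic* if $G(\sigma')(A)\le G(\sigma)(A)$ for all continuity points $\sigma$ and $\sigma'=\sigma+t(e_{BA}-e_{AB})$ with $t>0$.

**Theorem 4.2.** For $n\ge3$, a target is attainable if and only if it is cut monotonic. In that case it is attainable using only anonymous methods.

*Proof.* Suppose $G$ is attainable, and let $\sigma,\sigma'$ be as in the definition. Choose $(n,m)$-profiles containing at least $\lfloor m\sigma_u\rfloor$ copies of each ranking $u$. Change $\lfloor mt\rfloor$ ballots from $AB$ to $BA$, one at a time. By Lemma 3.3, the probability of $A$ does not increase. The initial and final share vectors converge to $\sigma$ and $\sigma'$, so $G(\sigma')(A)\le G(\sigma)(A)$.

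Conversely, suppose $G$ is cut monotonic. Put $\ell=\sqrt m$ and $\varepsilon=4n\chi/\ell$. For the finitely many $m$ with $\varepsilon>1$, use a constant method. Otherwise let $Z$ be uniform on $[0,\ell]^{\mathcal L}$ and define
$$F(N)=(1-\varepsilon)\,\mathbb E\,G(\sigma(N+Z))+\varepsilon\omega.\tag{4}$$

For adjacent $N,N'$, the distributions of $N+Z$ and $N'+Z$ have total variation distance at most $2/\ell$. Hence
$$\chi\|F(N)-F(N')\|\le4\chi/\ell=\varepsilon/n,$$
and every candidate has probability at least $\varepsilon/n$.

The vectors $\sigma(N+Z)$ and $\sigma(N'+Z)$ have densities on the simplex, so almost surely both are continuity points. If the edge is a cut, cut monotonicity therefore gives $F(N')(A)\le F(N)(A)$. Thus every edge satisfies (ii), and Lemma 3.6 supplies $\nu_m$.

Finally, $\varepsilon\to0$ and $\|\sigma(N+Z)-\sigma(N)\|\le2\,n!\,\ell/m\to0$. This gives convergence at every continuity point. ∎

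For many methods, one lottery works for all electorate sizes and only a constant margin of victory is needed. Call a resolute method *cut monotonic* if changing one ballot from $AB$ to $BA$ never moves the winner from $B$ to $A$.

**Theorem 4.3.** Let $n\ge3$, $0<\varepsilon<1$ and $K_0=n!\lceil4n\chi/\varepsilon\rceil$. Let $f_0$ be an anonymous, resolute, cut monotonic method defined for all electorate sizes. There is a lottery over finitely many anonymous resolute methods that is immune for every $(n,m)$ and has the following property. Whenever adding at most $K_0$ ballots to $\mathbf P$ cannot change the $f_0$-winner, it elects $f_0(\mathbf P)$ with probability at least $1-\varepsilon$.

*Proof.* Let $\ell=\lceil4n\chi/\varepsilon\rceil$, let $Z$ be uniform on $\{0,\dots,\ell-1\}^{\mathcal L}$, and put
$$F_0(N)=(1-\varepsilon)\,\mathbb E\,\delta_{f_0(N+Z)}+\varepsilon\omega.\tag{5}$$
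This PSCF has finite range. It satisfies (ii) on every edge by the argument given for (4). Apply Lemma 3.6. ∎

### 4.2 The standard methods

**Corollary 4.4.** The eleven methods are classified as follows.

| Methods | Attainable |
|---|---|
| `Borda`, `Plurality`, `Copeland`, `MaxMin`, `Condorcet` | for every $n\ge3$ |
| `Baldwin`, `StrictNanson`, `WeakNanson` | for $n=3$, but for no $n\ge4$ |
| `Hare`, `PluralityWRunoff`, `Coombs` | for no $n\ge3$ |

*Proof.* For the first row, changing $AB$ to $BA$ raises no score in $A$ and lowers no score in $B$. With any fixed tiebreaking order, a winner in $B$ is therefore never replaced by one in $A$. Averaging over tiebreaking orders gives cut monotonicity.

For the second row with $n=3$, we may perturb the two continuity points together to avoid all ties. One block of any cut is a singleton. So we must show that a winner $x$ still wins when moved from last to first on some ballots. This move raises $x$'s Borda score, lowers the other two scores equally, and preserves $x$'s majority wins. `Baldwin` then deletes the same candidate first. Under the Nanson methods, $x$ survives the first round and no new rival does. In each case $x$ still wins.

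Each example below moves the winner from $B$ to $A$. All the deciding comparisons are strict, so the share vectors are continuity points.

*Hare and PluralityWRunoff.* Take 37% $abc$, 33% $bca$ and 30% $cab$. Then $a$ wins. After 4% of the electorate changes from $bca$ to $abc$, candidate $b$ is deleted and $c$ wins.

*Coombs.* Take 35% $abc$, 28% $bca$, 33% $cab$ and 4% $cba$. Then $c$ is deleted and $a$ wins. After the $cba$ voters change to $acb$, candidate $b$ is deleted and $c$ wins.

*Baldwin and Nanson, $n=4$.* Shifting weight between two rankings that differ by an adjacent swap changes only one margin. So for small $\lambda>0$ there is a nearly uniform share vector whose margins, in units of $\lambda$, are
$$M(a,b)=5,\quad M(c,a)=9,\quad M(b,c)=7,\quad M(a,d)=13,\quad M(d,b)=M(d,c)=1.$$
The Borda scores of $a,b,c,d$ are $9,1,1,-11$. All three methods delete $d$, then delete $a$, and elect $b$. Now move weight $2\lambda$ from $acbd$ to $bdac$. The scores become $1,9,-7,-3$, and $M(a,b)=1$. All three methods delete $c$ and $d$ and elect $a$.

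For larger $n$, append the extra candidates in a fixed order to all the original ballots, and include them in $B$. In each example they are deleted before any original candidate, both before and after the cut. ∎

### 4.3 The need for nonmonotonic methods

The rotating methods of Example 3.4 are not monotonic. With three candidates, some such departure is necessary. As usual, a PSCF is *neutral* if it commutes with renaming the candidates.

**Proposition 4.5.** Let $\nu$ be a lottery over monotonic resolute methods that is immune for $(3,m)$, with $F_\nu$ anonymous and neutral. Then a candidate who is not a Condorcet winner is elected with probability at most $3/4$.

*Proof.* Write $F=F_\nu$. Suppose $M(a,b)\le0$ in $\mathbf P$, and let $c$ be the third candidate.

Consider lowering $c$ one place, below $y$, on one ballot, where $\{x,y\}=\{a,b\}$. By monotonicity, the only possible changes of winner are $c\mapsto x$, $c\mapsto y$ and $x\mapsto y$. The last is at most as likely as the first two together. For the change from $cyx$ to $ycx$, this is the incentive constraint of $cyx$. For the change from $xcy$ to $xyc$, it is the incentive constraint of $xyc$. So the probability of $a$ falls by no more than that of $c$ does.

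Lowering $c$ to the bottom of every ballot therefore gives a profile $\mathbf Q$ with
$$F(\mathbf Q)(a)\ge F(\mathbf P)(a)-F(\mathbf P)(c)\ge2F(\mathbf P)(a)-1.$$
At most half the ballots of $\mathbf Q$ are $abc$, and the rest are $bac$. Monotonicity and symmetry give $F(\mathbf Q)(a)\le F(\mathbf Q)(b)$. Hence $F(\mathbf Q)(a)\le1/2$. ∎

Averaging over renamings of voters and candidates preserves immunity, and majority cycles occupy a nonempty open set of share vectors. So for $n=3$, monotonic methods alone cannot attain `Borda`, `Plurality` or `MaxMin`.

## 5 Paretian and Condorcet consistent methods

The lotteries of Section 4 occasionally elect a candidate whom everyone ranks last. We now require good behavior from every method in the support.

### 5.1 Paretian methods

A lottery $p$ is *maximal* [8] for a margin matrix $M$ if $\sum_yM(x,y)p(y)\le0$ for all $x$. Maximal lotteries exist by the minimax theorem. If $x$ is a Condorcet winner, then $\delta_x$ is the only one.

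**Theorem 5.1.** For every $n\ge3$ there are lotteries $\nu_m$ over Paretian resolute methods with the following properties.

1. $\nu_m$ is immune for $(n,m)$.
2. $F_{\nu_m}$ is anonymous and neutral.
3. If $\sigma(\mathbf P_m)\to\sigma$ and $\sigma$ has a unique maximal lottery, then $F_{\nu_m}(\mathbf P_m)$ converges to that lottery.

The proof is in Appendix A. The difficulty is that a rotation needs three candidates, while as few as one or two may be Pareto optimal. As with random dictatorship, the individual methods need not be anonymous.

### 5.2 Condorcet consistent methods

**Theorem 5.2.** For every $n\ge3$ there are a constant $K$ and a lottery over finitely many anonymous resolute methods, immune for every $(n,m)$, such that each method elects $x$ whenever $M(x,y)\ge K$ for all $y\ne x$.

The proof is in Appendix B. The next theorem determines when one can take $K=1$.

**Theorem 5.3.**

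(a) For $n\in\{3,4\}$, some lottery over at most 18 anonymous, resolute, Condorcet consistent methods is immune for every $(n,m)$.

(b) For $n\ge5$ and odd $m\ge41$, no lottery over resolute Condorcet consistent methods is immune for $(n,m)$.

Part (a) is proved in Appendix C. For part (b), we borrow from [7] the idea of determining a lottery from neighboring profiles that have Condorcet winners. We then need a lie that is profitable under every coupling.

*Proof of (b).* Let $T$ be the tournament on $\{a,b,x,y,z\}$ given by
$$a\to b,\qquad b\to x,y,z,\qquad x,y,z\to a,\qquad x\to y\to z\to x.$$
Let $T'$ be obtained from $T$ by reversing $b\to x$. Form a profile $\mathbf P$ as follows.

- Include one ballot $u=z\,b\,x\,a\,y$.
- For each of the five candidates $c$ and each of $T,T'$, include a *test ballot*, which ranks above $c$ exactly the candidates who beat $c$. Include its reverse as well.
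- For each pair on which $u$ disagrees with $T$, include two ballots that agree with $T$ on that pair and cancel on all other pairs. For example, $abxyz$ and $zyxab$ do this for $a\to b$.

This uses at most 41 ballots. Add pairs of opposite ballots to reach $m$, and append any further candidates at the bottom of every ballot. The five candidates have majority relation $T$, with all margins $\pm1$. If the first voter swaps $b$ and $x$, we obtain a profile $\mathbf P'$ with majority relation $T'$ and all margins $\pm1$.

Suppose $\nu$ is immune and supported on Condorcet consistent methods. In either profile, the appropriate test voter for $c$ can make $c$ the Condorcet winner by raising $c$ to the top. Hence
$$\Pr(c\text{ beats the winner})\le\Pr(\text{the winner beats }c).\tag{6}$$

Let $p=F_\nu(\mathbf P)$, let $W=\{x,y,z\}$, and let $r$ be the probability of the further candidates. Apply (6) to $a$, apply it to $b$, and average it over $W$. This gives
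$$p(b)+r\le p(W),\qquad p(W)+r\le p(a),\qquad p(a)+r\le p(b).$$
Thus $r=0$ and $p(a)=p(b)=p(W)=1/3$. The separate inequalities for $x,y,z$ now give $p(y)\le p(z)\le p(x)\le p(y)$. So each of these equals $1/9$.

Let $q=F_\nu(\mathbf P')$, with $r'$ defined like $r$. Applying (6) to $x$, $b$ and $z$ gives
$$\begin{aligned}q(a)+q(b)+q(y)+r'&\le q(z),\\ q(y)+q(z)+r'&\le q(a)+q(x),\\ q(a)+q(x)+r'&\le q(b)+q(y).\end{aligned}$$
Their sum is $q(a)+q(y)+3r'\le0$. It follows that $q$ is uniform on $\{z,b,x\}$.

For $X$ among the five candidates and $Y\in\{z,b,x\}$, inspection of $u$ gives
$$s_u(Y,X)\ge\mathbf 1[X\in\{x,a,y\}]-\mathbf 1[X=z]-\mathbf 1[Y=x].$$
So the first voter's gain is at least $\frac59-\frac19-\frac13=\frac19$, a contradiction. ∎

## 6 Relation to probabilistic social choice

A PSCF is *PC-strategyproof* [7] if $\langle q,p\rangle_u\le0$ for every ballot change. Equivalently, sampling its outcomes independently at all profiles of a given size yields an immune lottery. A lottery over methods can also correlate these outcomes.

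Condorcet consistency and PC-strategyproofness are compatible for three candidates and incompatible for four [7]. Theorem 5.3 shows that correlation overcomes this impossibility for four candidates, while no correlation overcomes it for five. Theorem 5.2 shows that the remaining obstruction disappears once a bounded margin is allowed.

Under Gibbard's expected utility criterion, a strategyproof PSCF cannot guarantee Condorcet winners a probability above $2/n$ when there are at least three voters [6]. Under the safe criterion, the top cycle with a secret tiebreaking order is Condorcet consistent and unmanipulable for every $n$ (see [5]). Theorem 5.3(b) shows that, for $n\ge5$, no choice of probabilities on the tiebreaking orders extends this guarantee to expected manipulation for all electorate sizes.

## 7 Conclusion

Uncertainty about the voting method can eliminate expected manipulation while reproducing, in large electorates, exactly the cut monotonic targets. Immunity is also compatible with requiring every method to be Paretian, or with requiring every method to respect Condorcet winners whose margins exceed a constant.

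Three questions remain. Which targets are attainable using only Paretian methods? Can the guarantees of Theorems 5.1 and 5.2 be obtained from a single lottery? And can the constants in Theorems 4.3 and 5.2 be made polynomial in $n$, as they are for Borda in Example 3.4?

## A Proof of Theorem 5.1

For finitely many $m$ we may use the uniform random dictatorship, so assume $m$ is large. Let $k$ be the largest odd integer at most $m^{1/5}$, and put $\eta=720\chi/\sqrt k$. Choose one of the following procedures, drawing voters uniformly without replacement.

- **Jury**, with probability $1-2\eta$. Draw $k$ voters. Use the maximal lottery of their ballots that has least Euclidean norm.
- **Trio**, with probability $\eta$. Draw three voters. Give probability $1/3$ to each one's top candidate.
- **Duo**, with probability $\eta$. Draw two voters and a uniform candidate $c$. If their tops and $c$ are distinct, and $c$ is Pareto optimal for the two voters, use the uniform lottery on these three candidates. Otherwise use the uniform lottery on the set of their tops.

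A *draw* specifies the procedure, the voters and, for a duo, $c$. Each draw defines a PSCF supported on Pareto optimal candidates. The average of these PSCFs is anonymous and neutral.

If $\sigma(\mathbf P_m)\to\sigma$, the jury's share vector converges to $\sigma$ in probability. Limits of maximal lotteries are maximal, and $\eta\to0$. This gives property 3.

It remains to couple the outcomes. Initially, given the draw, sample them independently across profiles. Let voter $i$ change from $u$ to $v$, and let $g,g'$ be the overall gains. By symmetry, these depend only on the corresponding edge of the count graph. Draws that do not contain $i$ contribute zero.

**Claim 1.** Trios and duos give nonpositive gain in both directions, and $g+g'\le0$.

In a trio containing $i$, a change that keeps her top has no effect. If her top changes from $x$ to $y$, her gain is
$$\tfrac13\sum_zp(z)\big(s_u(y,z)-s_u(x,z)\big)\le-\tfrac13p(x)\le-\tfrac19.\tag{7}$$

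In a duo, let $a$ be her sincere top and $b$ the other voter's top. If $a=b$, she cannot gain. Otherwise put $h(y)=\langle\delta_y,p\rangle_u$, so that her gain is the average of $h$ under $q$. The lottery $q$ is uniform on a set of the form $\{b\}$, $\{y,b\}$ or $\{y,b,c\}$. There are two possibilities for $p$.

- If $p$ is uniform on $\{a,b\}$, then $h(a)=-h(b)>0$, and $h\le0$ away from $a$.
- If $p$ is uniform on $\{a,b,c\}$, Pareto optimality puts $c$ between $a$ and $b$ in $u$. Then $h(c)=0$, and $h(y)\le h(a)=-h(b)$ for all $y$.

In both cases her gain is nonpositive. The same arguments apply with $u$ and $v$ exchanged.

For a jury containing $i$, let $M,M'$ be its two margin matrices. Then $M-M'=s_u-s_v$. The two gains sum to
$$q^{\mathsf T}Mp+p^{\mathsf T}M'q\le0,$$
since $p$ and $q$ are maximal. (A similar calculation proves participation in [3].) This proves Claim 1.

Now sample voters other than $i$, and define three probabilities:

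- $\alpha$, that three voters have distinct tops;
- $\beta$, that two voters and a uniform $c$ give a duo lottery on three candidates;
- $\gamma$, that two voters have tops distinct from each other and from the top of $u$.

**Claim 2.** Juries contribute at most
$$\frac{nk^4(\alpha+\beta)}m+\frac{60\gamma}{m\sqrt k}\tag{8}$$
to $g$.

A jury contains $i$ with probability $k/m$. Condition on this, and let $J$ be the other $k-1$ jurors.

*Case 1: at least three candidates are Pareto optimal for $J$.* Either $J$ has three distinct tops, or it has exactly two tops $a,b$ and another Pareto optimal candidate $c$. In the latter case, some juror with top $b$ ranks $c$ above $a$, and some juror with top $a$ ranks $c$ above $b$. For this pair, neither $a$ nor $b$ Pareto dominates $c$. So the pair has a third Pareto optimal candidate.

By a union bound, Case 1 has probability at most $k^3\alpha+nk^2\beta$. Since a gain is at most 1, this accounts for the first term of (8).

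*Case 2: at most two candidates are Pareto optimal for $J$.* Unless $J$ splits evenly between two tops $a,b$, some candidate is first for a majority of the jury whatever $i$ reports, and the gain is zero. If $J$ splits evenly and $i$'s top is $a$ or $b$, honesty elects her top.

There remains an even split in which her top is neither $a$ nor $b$. Suppose she ranks $a$ above $b$. Let $D_a$ and $D_b$ be the sets of candidates Pareto dominated in $J$ by $a$ and by $b$. Their union is $C\setminus\{a,b\}$.

Whatever $i$ reports, the jury margins satisfy $M(a,y)\ge-1$ for all $y$, and $M(a,y)\ge k-2$ for $y\in D_a$. So a maximal lottery gives $D_a$ probability at most $1/(k-2)$. The same holds for $D_b$. Under honesty $M(a,b)=1$, so the maximality constraint for $a$ also gives $p(b)\le p(D_b)$. Her gain is therefore at most
$$\Pr(X\ne a)+\Pr(Y\notin\{a,b\})\le\frac5{k-2}.$$

Let $t_a$ be the fraction of voters other than $i$ whose top is $a$. For large $m$, a sample of size $k-1$ with replacement has no repetition with probability at least $1/2$. So the even splits in question have probability at most
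$$2\sum_{\{a,b\}}\binom{k-1}{(k-1)/2}(t_at_b)^{(k-1)/2}\le\frac2{\sqrt k}\sum_{\{a,b\}}4t_at_b\le\frac{4\gamma}{\sqrt k},$$
where the sums omit $i$'s top. Here we used $\binom{2j}j\le4^j/\sqrt{2j+1}$ and $4t_at_b\le1$. Multiplying by $5/(k-2)$ and by $k/m$ gives at most the second term of (8). This proves Claim 2.

**Claim 3.** Rotations within trios and duos can make all gains nonpositive.

Fix a trio or duo draw. Consider the graph whose vertices record the drawn voters' ballots and the count vector of the other voters, and whose edges are single ballot changes. Its edges split into $4\chi$ matchings, some possibly empty. Applying Lemma 3.5 with $\pi_e=p\otimes q$ reproduces the gains considered so far.

By Claim 1, each edge of the count graph has positive gain in at most one direction. Suppose $g>0$. Call a trio or duo draw *usable* for this ballot change if $p$ and $q$ are uniform on the same three candidates. Let $\kappa$ be the total probability of usable draws, divided by $36\chi$. Like $g$, it depends only on the edge of the count graph.

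In each usable draw, rotate an amount $\lambda/9$ in the direction with $o_u=1$, where $0\le\lambda\le1$. By (3), with $4\chi$ in place of $\chi$, this lowers $g$ by $\lambda\kappa$ and raises $g'$ by at most $\lambda\kappa$. It affects no other edge of the count graph. If $g\le\kappa$, then $\lambda=g/\kappa$ makes both gains nonpositive.

To prove $g\le\kappa$, first consider the draws that omit $i$. They contribute at least
$$\frac{\eta(\alpha+\beta)}{72\chi}=\frac{10(\alpha+\beta)}{\sqrt k}$$
to $\kappa$. For large $m$, this is at least the first term of (8).

Next consider the trios that contain $i$ and have three distinct sincere tops. They have total probability $3\eta\gamma/m$. If $u$ and $v$ have the same top, these trios are usable and add $60\gamma/(m\sqrt k)$ to $\kappa$. Otherwise, by (7), they contribute at most $-\eta\gamma/(3m)\le-60\gamma/(m\sqrt k)$ to $g$. Either way the second term of (8) is covered, so $g\le\kappa$. ∎

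## B Proof of Theorem 5.2

Let $f_0$ be `MaxMin` with a fixed tiebreaking order. Fix $\varepsilon=1/2$, and take $K_0$ and $F_0$ from Theorem 4.3. Put
$$D_0=12n^2\chi,\qquad\theta=\frac{\varepsilon}{72n^2D_0},\qquad K=K_0+2+72nD_0.$$

Write $\mu_x=\min_{y\ne x}M(x,y)$. If $\mu_x>K_0$, then $F_0$ gives every rival of $x$ probability exactly $\varepsilon/n$. We reduce these probabilities gradually to zero. At such a count vector, set
$$d_y=\max(0,K-M(x,y)),\qquad D=\sum_{y\ne x}d_y.$$
For $z\ne x$, define
$$F(N)(z)=\min\{\varepsilon/n,\ \theta(D+2nd_z)\},\tag{9}$$
and give the remaining probability to $x$. At all other count vectors, let $F=F_0$.

This PSCF has finite range. It equals $\delta_x$ when $\mu_x\ge K$. It equals $F_0$ when $K_0<\mu_x\le K_0+2$, because then $\theta D\ge\varepsilon/n$.

We check the hypotheses of Lemma 3.6. A ballot change moves each margin by at most 2. So on any edge, either $F=F_0$ at both ends, in which case (ii) holds, or (9) applies at both ends with the same $x$.

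In the latter case, let $\Delta_y$ be the change in $d_y$, and put $E=\sum_y|\Delta_y|\le2n$. A voter who ranks $x$ above $y$ can only lower $M(x,y)$, and one who ranks $y$ above $x$ can only raise it. Together with (9), this gives
$$\Delta_y\,s_u(y,x)=-|\Delta_y|,\qquad\|p-q\|\le6n\theta E\le12n^2\theta.$$

*Case 1: $D\ge D_0$ at both ends.* Every probability is at least $\theta D_0\ge\chi\|p-q\|$. Suppose the change is a cut. If $x\in A$, no $d_y$ falls, so no probability in $B$ falls. If $x\in B$, no $d_y$ rises, so no probability in $A$ rises. Thus (ii) holds.

*Case 2: $D<D_0$ at one end.* Then $D\le2D_0$ at both ends. Since $6n\theta D_0=\varepsilon/(12n)$, the minimum in (9) is always its second entry, and $\|p-\delta_x\|\le1/6$. Therefore
$$\begin{aligned}\langle q,p\rangle_u&=\langle q-p,\delta_x\rangle_u+\langle q-p,p-\delta_x\rangle_u\\&\le\theta\big((n-1)E-2nE\big)+n\theta E\le0.\end{aligned}$$
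The reverse direction is symmetric, so (i) holds.

Lemma 3.6 now supplies the lottery. Wherever $F=\delta_x$, every method in its support elects $x$. ∎

## C Proof of Theorem 5.3(a)

If $m$ is even, add one fixed ballot. This preserves any Condorcet winner, so we may work with a majority tournament $T$. If $n=3$, add a fourth candidate at the bottom of every ballot. The methods below never elect her, so we may assume $n=4$.

Up to isomorphism, there are two four-vertex tournaments without a Condorcet winner. One is a 3-cycle above a fourth vertex. The other is strongly connected and has a unique directed 4-cycle. In each there is a unique 3-cycle, the *core*, such that the remaining candidate, the *outsider*, beats at most one of its members.

There are three *pairings*, or partitions of $C$ into two pairs. For a pairing $\rho$, let $w_\rho(T)$ be the core member who beats the outsider's $\rho$-partner. As $\rho$ varies, $w_\rho(T)$ runs through the core. The *type* of $T$ is the pairing formed by the diagonals of its directed 4-cycle. If there is no such cycle, the type is $0$.

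Choose a uniform permutation $\tau$ of the three pairings and, independently, a uniform pairing $\tau(0)$. There are 18 choices. Elect the Condorcet winner of $T$ if there is one. Otherwise elect $w_{\tau(\operatorname{type}T)}(T)$.

Let a voter with ranking $u$, also written $\succ$, change $T$ into $T'$. She can reverse an edge $x\to y$ only if $x\succ y$.

**Claim 1.** If $T$ or $T'$ has a Condorcet winner, her gain is nonpositive.

This is a known property of maximal lotteries [4], and the argument is short. Our outcome is a Condorcet winner or is uniform on the core, so it satisfies (6) for every candidate.

Suppose $x$ is the Condorcet winner of $T$. Everyone who beats $x$ in $T'$ is below $x$ in $u$. By (6) at $T'$, the lie is at least as likely to hurt as to help. Suppose instead that $x$ is the Condorcet winner of $T'$. Everyone who beats $x$ in $T$ is above $x$ in $u$, and (6) at $T$ gives the same conclusion. This proves Claim 1.

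Now suppose $T,T'$ have cores $Z,Z'$. Put
$$I=\sum_\rho s_u(w_\rho(T'),w_\rho(T)),\qquad J=\sum_{x\in Z,\ y\in Z'}s_u(y,x).$$
The gain is $I/3$ if the types agree, $J/9$ if exactly one type is $0$, and $(J-I)/6$ otherwise.

If the cores have the same vertices, they have the same orientation, because one voter cannot reverse a whole cycle. Then $I=J=0$.

Otherwise name the candidates so that $Z$ is $a\to b\to d\to a$ and $Z'=\{a,b,c\}$. Put
$$\alpha=s_u(c,a)+s_u(a,d),\qquad\beta=s_u(c,b)+s_u(b,d),\qquad\gamma=s_u(c,d).$$
Then $J=\alpha+\beta+\gamma$. The values of $w_\rho$ are as follows.

| Core | $\{ab,cd\}$ | $\{ac,bd\}$ | $\{ad,bc\}$ |
|---|---|---|---|
| $Z$ | $b$ | $d$ | $a$ |
| $Z'$ *forward*: $a\to b\to c\to a$ | $b$ | $a$ | $c$ |
| $Z'$ *backward*: $b\to a\to c\to b$ | $a$ | $c$ | $b$ |

Thus $I=\alpha$ in the forward case and $I=\gamma$ in the backward case. If $d\succ c$, then $\alpha,\beta,\gamma\le0$. So $I$, $J$ and $J-I$ are all nonpositive, and so is the gain.

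**Claim 2.** If $c\succ d$, the gain is zero.

*Case 1: $c\to d$ in $T$.* Since $c$ is the outsider, $a\to c$ and $b\to c$ in $T$. So $T$ has the 4-cycle $a\to b\to c\to d\to a$.

If $Z'$ is forward, then $a\to c$ was reversed. So $a\succ c\succ d$ and $\alpha=0$. The edge $d\to a$ persists, so the outsider $d$ loses to $c$ in $T'$. Thus $T'$ has the same 4-cycle as $T$, and the gain is $\alpha/3=0$.

If $Z'$ is backward, then $a\to b$ and $b\to c$ were reversed. So $a\succ b\succ c\succ d$ and $\alpha=\beta=0$. Again $d\to a$ persists, so $b\to d$ in $T'$. Thus $T'$ has the 4-cycle $a\to c\to b\to d\to a$. The types are distinct and nonzero, and the gain is $(\alpha+\beta)/6=0$.

*Case 2: $d\to c$ in $T$.* This edge persists, so the outsider $d$ loses to $a$ and $b$ in $T'$. Hence $d\to a$ was reversed. So $c\succ d\succ a$ and $\alpha=0$.

If $Z'$ is forward, then $c\to a$ already held in $T$, since $c\succ a$. Both tournaments have the 4-cycle $a\to b\to d\to c\to a$, and the gain is $\alpha/3=0$.

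If $Z'$ is backward, then $a\to b$ was reversed. So $c\succ d\succ a\succ b$ and $\beta=0$. The edge $c\to b$ already held in $T$, and therefore $a\to c$ in $T$. The 4-cycles of $T$ and $T'$ are $a\to c\to b\to d\to a$ and $a\to d\to c\to b\to a$. The types are distinct and nonzero, and the gain is $(\alpha+\beta)/6=0$. ∎
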